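\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\chisq}{\mathcal{D}_{\chi^2}}
\newcommand{\popt}{p_n^{\mathrm{opt}}}

\title{The Optimal Noise in Noise-Contrastive Estimation:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-Contrastive Estimation (NCE) fits a statistical model by learning to tell data from noise, and its accuracy depends on the noise that is used. Chehab, Gramfort and Hyv\"arinen showed that when noise points far outnumber data points, this dependence reduces to a $\chi^2$ divergence, which is minimized by a score-weighted version of the data density. Their proof composes several second-order expansions. We give a proof in a few lines, by comparing every term of the error with a single positive scalar that measures lost information. The proof covers normalized and unnormalized models in any dimension. It requires no moment of the data-to-noise density ratio, and it remains valid when the divergence is infinite.
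\end{abstract}

\section{Introduction}

Many self-supervised methods learn from unlabelled data by solving an artificial classification problem. In Noise-Contrastive Estimation \citep{gutmann2012}, the two classes are the data and a sample from a noise distribution picked by the user. The trained classifier yields an estimate of the model parameters, so one can ask which noise makes that estimate most accurate.

A natural guess is the data distribution itself. \citet{chehab2022,chehab2023} showed that this guess is generally wrong. Their main theorem \citep[Theorem~1]{chehab2023} concerns the limit where the number $\nu$ of noise points per data point tends to infinity. It identifies the best noise as the data density reweighted by $\|I^{-1}g\|$, where $g$ is the score and $I$ is its second-moment matrix. To prove it, they expand a weight function, two integrals, a matrix inverse and a product of four factors, each to second order in $1/\nu$.

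This note replaces that calculation. Our small parameter is a scalar $\ell$ which measures the information lost by having only finitely much noise. The proof rests on two observations:
\begin{itemize}
\item The part of the error that depends on the noise is proportional to $\nu\ell\,(1+o(1))$. This takes one matrix identity and one use of the Cauchy--Schwarz inequality.
\item The quantity $\nu\ell$ increases with $\nu$, and its limit is an affine function of the $\chi^2$ divergence. This is monotone convergence.
\end{itemize}
Because the remainders are bounded relative to the main term, there are no higher-order coefficients to compute, and none whose finiteness must be assumed.

Section~\ref{sec:background} gives the setting and reviews earlier results. Section~\ref{sec:results} states the theorem and its consequences, and Section~\ref{sec:discussion} compares the two proofs. The whole proof of the main theorem is Appendix~\ref{app:main}.

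\section{Background on the Estimation Problem}
\label{sec:background}

\subsection{Normalized and Unnormalized Models}

Let $p_\beta$ be a model with a finite-dimensional parameter, and let $p_d=p_{\beta^*}$ be the data density. We write $\E$ for expectation under $p_d$, and pointwise conditions are meant $p_d$-almost everywhere. Vectors carry the Euclidean norm and matrices the operator norm. Define
\[
g(x)=\nabla_\beta\log p_\beta(x)\big|_{\beta=\beta^*},\qquad
I=\E[gg^\top],\qquad
w_1(x)=\|I^{-1}g(x)\|.
\]
As the definition of $w_1$ requires, $I$ is finite and invertible. Then $\E[w_1^2]=\tr I^{-1}$, so $0<\E[w_1]<\infty$. We treat the same two kinds of model as \citet[Section~2.2]{chehab2023}.

\paragraph{Normalized models}
Every $p_\beta$ integrates to one, and the score has mean zero:
\begin{equation}
\E[g]=0. \tag{N}
\end{equation}

\paragraph{Unnormalized models}
Here $\beta=(\theta,c)$ and $p_\beta=e^{-c}\tilde p_\theta$, with the log-normalization $c$ estimated freely. The last coordinate of $g$ is constant, so there is a fixed vector $e$ with
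\begin{equation}
g(x)^\top e=1. \tag{U}
\end{equation}
The same holds if the normalization constant is used as the parameter in place of its logarithm, or if $\theta$ is absent.

\subsection{The Estimation Error}

NCE runs logistic regression with logit $\log\bigl(p_\beta/(\nu p_n)\bigr)$ on $T_d$ data points and $\nu T_d$ independent points from a noise density $p_n$. The total budget is $T=(1+\nu)T_d$. Put
\[
w=\frac{\nu p_n}{p_d+\nu p_n},\qquad m_w=\E[wg],\qquad I_w=\E[wgg^\top].
\]
Suppose that $p_n>0$ wherever $p_d>0$, that $I_w$ has full rank, and that the empirical loss converges uniformly in probability. Then \citet[Theorem~3]{gutmann2012} show that $\sqrt{T_d}\,(\hat\beta-\beta^*)$ is asymptotically centered normal, with covariance
\[
\Sigma=I_w^{-1}-(1+1/\nu)\,I_w^{-1}m_wm_w^\top I_w^{-1}.
\]
The asymptotic mean-squared error is defined as $\tr(\Sigma)/T_d$, that is,
\begin{equation}
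\MSE_\nu(p_n)=\frac{\nu+1}{T}\Bigl(\tr I_w^{-1}-(1+1/\nu)\,\|I_w^{-1}m_w\|^2\Bigr).
\label{eq:mse}
\end{equation}
This is the objective that \citet{chehab2023} set out to minimize for both kinds of model, and it is our starting point too.

We call a probability density $p_n$ \emph{admissible} if $p_n>0$ wherever $g\neq0$. This includes every density satisfying the support condition above. The extra zeros that we allow occur at points which contribute nothing to \eqref{eq:mse}, and the optimal noise vanishes at those points. For admissible noise, $w>0$ wherever $g\ne0$, so $I_w$ is positive definite.

\subsection{Earlier Results on the Choice of Noise}

\paragraph{Importance Sampling}
\citet[Theorem~4]{pihlaja2010} found that $p_n\propto w_1p_d$ is optimal for a different estimator, based on Importance Sampling. Its covariance is affine in the ratio $p_d/p_n$, so the minimization is the classical one for a proposal density \citep{kahn1953}. The last step of our proof is that classical argument.

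\paragraph{NCE}
In \eqref{eq:mse}, the noise enters nonlinearly and under a matrix inverse. \citet{chehab2022} obtained the optimal noise as $\nu\to\infty$ for normalized models, and \citet{chehab2023} included unnormalized ones. These are the only earlier proofs we know of, and both use Taylor expansions.

\section{Theoretical Results}
\label{sec:results}

\subsection{Minimizing the Error in the All Noise Limit}

At a fixed budget, the error contains a term that does not depend on the noise and typically diverges with $\nu$. We subtract it. Let $\kappa=0$ under (N) and $\kappa=\|e\|^2$ under (U), and define the \emph{excess error}
\begin{equation}
\Delta_\nu(p_n)=T\,\MSE_\nu(p_n)-(\nu+1)\bigl(\tr I^{-1}-(1+1/\nu)\,\kappa\bigr).
\label{eq:excess}
\end{equation}
At every $\nu$, it ranks noise distributions exactly as $\MSE_\nu$ does. With the convention $0/0=0$, also define
\[
J(p_n)=\int\frac{w_1^2\,p_d^2}{p_n},\qquad
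\chisq(f,q)=\int\frac{(f-q)^2}{q},\qquad
\popt=\frac{w_1\,p_d}{\E[w_1]}.
\]
The following is Theorem~1 of \citet{chehab2023}, with the limit and its constants written out. Their notation for $\popt$ is $p_d\bullet w_1$.

\begin{theorem}[Optimal noise as $\nu\to\infty$]
\label{th:main}
For a normalized or unnormalized model and every admissible $p_n$,
\[
\lim_{\nu\to\infty}\Delta_\nu(p_n)=J(p_n)
=\E[w_1]^2\,\bigl(1+\chisq(\popt,p_n)\bigr)\in(0,\infty].
\]
This limit is minimized by $p_n=\popt$, and by no other distribution.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The other two theorems of that paper follow at once (Appendix~\ref{app:corollary}).

\begin{corollary}[Gaps to optimality and non-parametric error]
\label{cor:gaps}
As $\nu\to\infty$:
\begin{enumerate}
\item[(a)] $T\bigl(\MSE_\nu(p_d)-\MSE_\nu(\popt)\bigr)\to\operatorname{Var}_{p_d}(w_1)$.
\item[(b)] For a normalized model, the gap to the Cram\'er--Rao bound satisfies
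\[
T\bigl(\MSE_\nu(\popt)-\tr(I^{-1})/T_d\bigr)\to\E[w_1]^2.
\]
\item[(c)] For the asymptotic Kullback--Leibler error $\tr(\Sigma I)/(2T_d)$, Theorem~\ref{th:main} holds with $\|I^{-1/2}g\|$ in place of $w_1$, up to a factor $1/2$ and a term independent of the noise.
\end{enumerate}
\end{corollary}

\subsection{Consequences at a Finite Noise Ratio}

\citet{chehab2023} also arrive at the criterion $J$ when $\nu$ is fixed and the noise is close to the data, by a second chain of expansions. Our argument covers that regime as well (Appendix~\ref{app:finite}).

\begin{proposition}[Noise close to the data]
\label{prop:near}
Fix $\nu>0$ and suppose that $p_d/p_n=1+\epsilon$ with $|\epsilon(x)|\le\delta$. For a normalized or unnormalized model, as $\delta\to0$,
\[
T\bigl(\MSE_\nu(p_n)-\MSE_\nu(p_d)\bigr)
=(1+1/\nu)\bigl(J(p_n)-J(p_d)\bigr)+O(\delta^2).
\]
\end{proposition}

Thus $\popt$ minimizes the first-order criterion. This is not a claim of exact optimality at the given $\nu$, since $\popt$ need not be close to $p_d$.

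Theorem~\ref{th:main}, like the original result, takes the limit first and then minimizes. For unnormalized models, our proof also allows the opposite order (Appendix~\ref{app:finite}).

\begin{proposition}[Minimizing before the limit]
\label{prop:uniform}
For an unnormalized model, every $\nu>0$ and every admissible $p_n$,
\[
\Delta_\nu(p_n)\ \ge\ J\Bigl(\frac{p_d+\nu p_n}{1+\nu}\Bigr)\ \ge\ \E[w_1]^2.
\]
Consequently $\inf_{p_n}\Delta_\nu(p_n)\to\E[w_1]^2$ as $\nu\to\infty$. Any admissible noises whose excess error is within $o(1)$ of this infimum converge to $\popt$ in $L^1$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the original proof}
The expansions in \citet[Appendix~C.3]{chehab2023} have the coefficients $\E[g\,r^k]$ and $\E[gg^\top r^k]$ for $k=1,2$, where $r=p_d/p_n$. These need not exist, even at the optimum. For the mean of a normalized standard Gaussian, $g(x)=x$ and $\popt\propto|x|\,p_d$, so $g\,r^2$ is a multiple of $1/x$ and is not integrable. Our proof bounds its remainders using only the weight $1-w\in[0,1]$. The ratio $r$ appears only in the final monotone limit, which may be infinite.

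\paragraph{Scope of the theorem}
Appendix~\ref{app:examples} shows that two features of the statement cannot be dropped. For normalized models, the limit and the minimization do not commute in general. For a parameterization satisfying neither (N) nor (U), the density $\popt$ need not be optimal.

\paragraph{Further related work}
For unnormalized models, the second term of $\Sigma$ does not depend on the noise. This is already visible in the covariance formula of \citet[Section~4.1]{uehara2018}, and we reprove it in one line. For the same models, under moment conditions on $r$, \citet[Theorems~2 and~5]{rioudurand2018} show that NCE and Importance Sampling become equivalent as the noise sample grows with the data held fixed, and that the asymptotic covariance of NCE is never larger when the noise is i.i.d. A weight like $w_1$ also appears in the optimal subsampling of negative examples for an inverse-probability-weighted estimator \citep[Theorem~3]{wang2021}. Our proofs do not rely on these results.

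\section{Conclusion}

As noise becomes abundant, the excess error of NCE is asymptotic to one scalar integral, and this integral increases to the Importance Sampling criterion $J$. That is enough to identify the optimal noise, for normalized and unnormalized models alike, assuming no integrability beyond a finite information matrix.

\appendix

\section{Proof of the Main Theorem}
\label{app:main}

Fix an admissible $p_n$ and let $\nu\to\infty$. Define the lost information and its size by
\[
D=I-I_w=\E[(1-w)gg^\top],\qquad
\ell=\tr(I^{-1}DI^{-1})=\E[(1-w)w_1^2]>0.
\]
Since $w\to1$ wherever $g\neq0$, dominated convergence gives $\ell\to0$. Since $\|g\|\le\|I\|\,w_1$,
\begin{equation}
\|D\|\le\E\bigl[(1-w)\|g\|^2\bigr]\le\|I\|^2\,\ell.
\label{eq:small}
\end{equation}
In particular $I_w\to I$, so $I_w^{-1}$ stays bounded.

\begin{enumerate}
\item \emph{The first term of the error.}
Substituting $I_w^{-1}=I^{-1}+I_w^{-1}DI^{-1}$ into the right side of $I_w^{-1}=I^{-1}+I^{-1}DI_w^{-1}$ gives the standard resolvent identity
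\begin{equation}
I_w^{-1}=I^{-1}+I^{-1}DI^{-1}+I^{-1}DI_w^{-1}DI^{-1}.
\label{eq:resolvent}
\end{equation}
Taking traces and using \eqref{eq:small}, we get $\tr I_w^{-1}=\tr I^{-1}+\ell+O(\ell^2)$.

\item \emph{The second term of the error.}
Under (U), $I_we=m_w$, so $\|I_w^{-1}m_w\|^2=\kappa$ exactly. Under (N), $m_w=-\E[(1-w)g]$, so Cauchy--Schwarz gives
\[
\|m_w\|^2\le\E\bigl[(1-w)\mathbf 1_{g\neq0}\bigr]\;\E\bigl[(1-w)\|g\|^2\bigr].
\]
The first factor tends to zero by dominated convergence, and the second is $O(\ell)$ by \eqref{eq:small}. In both cases, $\|I_w^{-1}m_w\|^2=\kappa+o(\ell)$.

\item \emph{The limit.}
Inserting Steps 1 and 2 into \eqref{eq:mse} and \eqref{eq:excess} gives $\Delta_\nu(p_n)=(1+o(1))\,\nu\ell$. By monotone convergence,
\[
\nu\ell=\int\frac{w_1^2\,p_d^2}{p_n+p_d/\nu}\ \uparrow\ J(p_n).
\]
Hence $\Delta_\nu(p_n)\to J(p_n)$, whether this is finite or not.

\item \emph{The minimizer.}
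Both $\popt$ and $p_n$ integrate to one, so
\[
J(p_n)=\E[w_1]^2\int\frac{(\popt)^2}{p_n}
=\E[w_1]^2\Bigl(1+\int\frac{(\popt-p_n)^2}{p_n}\Bigr).
\]
The last integral is nonnegative. It vanishes exactly when $p_n=\popt$ almost everywhere, and $\popt$ is admissible. \qed
\end{enumerate}

\section{Proofs of the Further Results}

\subsection{Gaps and non-parametric error}
\label{app:corollary}

Parts (a) and (b) of Corollary~\ref{cor:gaps} follow from $J(p_d)=\E[w_1^2]$ and $J(\popt)=\E[w_1]^2$. For (b), note that the term subtracted in \eqref{eq:excess} is $T\tr(I^{-1})/T_d$ when $\kappa=0$.

For (c), apply Theorem~\ref{th:main} in the coordinates $I^{1/2}\beta$, where the score is $I^{-1/2}g$. This change preserves admissibility, (N) and (U), with $e$ replaced by $I^{1/2}e$. It turns $w_1$ into $\|I^{-1/2}g\|$, and $\Sigma$ into $I^{1/2}\Sigma I^{1/2}$, whose trace is $\tr(\Sigma I)$. \qed

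\subsection{Finite noise ratio}
\label{app:finite}

\paragraph{Proof of Proposition~\ref{prop:near}}
Write $w=\pi(1-u)$, where
\[
\pi=\frac{\nu}{1+\nu},\qquad
u=\frac{\epsilon}{1+\nu+\epsilon}=\frac{\epsilon}{1+\nu}+O(\delta^2)
\]
uniformly in $x$. Identity \eqref{eq:resolvent} holds with $I_w/\pi$ in place of $I_w$, and with $I-I_w/\pi=\E[ugg^\top]=O(\delta)$ in place of $D$. Its trace gives
\[
\pi\tr I_w^{-1}=\tr I^{-1}+\frac{\E[\epsilon w_1^2]}{1+\nu}+O(\delta^2).
\]
Under (U), $\|I_w^{-1}m_w\|^2=\kappa$ as before. Under (N), $m_w=-\pi\E[ug]=O(\delta)$, so $\|I_w^{-1}m_w\|^2=O(\delta^2)$. Insert these into \eqref{eq:mse}, subtract the case $\epsilon=0$, and use $\E[\epsilon w_1^2]=J(p_n)-J(p_d)$. \qed

\paragraph{Proof of Proposition~\ref{prop:uniform}}
Let $\bar p=(p_d+\nu p_n)/(1+\nu)$. The last matrix in \eqref{eq:resolvent} is positive semidefinite, and Step~2 is exact under (U). So for every $\nu$ and every admissible $p_n$,
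\[
\Delta_\nu(p_n)\ge(\nu+1)\ell=J(\bar p)=\E[w_1]^2\bigl(1+\chisq(\popt,\bar p)\bigr).
\]
Since $\Delta_\nu(\popt)\to\E[w_1]^2$, the infimum has the same limit, and $\chisq(\popt,\bar p)\to0$ along near-minimizers. Finally, by Cauchy--Schwarz,
\[
\|\popt-p_n\|_{L^1}\le\|\popt-\bar p\|_{L^1}+\|\bar p-p_n\|_{L^1}
\le\chisq(\popt,\bar p)^{1/2}+\frac{2}{1+\nu},
\]
which tends to zero. \qed

\subsection{Two examples on the scope of the theorem}
\label{app:examples}

In both examples, $p_d$ is uniform on $[-1,1]$ and $\beta^*=0$. The noise density equals $t$ on $(0,1]$ and $1-t$ on $[-1,0]$, with $0<t<1$.

\paragraph{Order of the limit and the minimization}
Take the normalized model $p_\beta=(1+\beta\operatorname{sign}x)/2$. Then $g=\operatorname{sign}x$ and $I=w_1=1$. Fix $\nu$ and let $t\uparrow1$. Both $I_w$ and $m_w$ tend to $\nu/(1+2\nu)$, so $\Sigma\to1$ and $\Delta_\nu=(\nu+1)(\Sigma-1)\to0$. Hence $\inf_{p_n}\Delta_\nu\le0$ for every $\nu$, whereas $\min J=1$.

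\paragraph{A model of neither kind}
Take $p_\beta=\exp(\beta g)\,p_d$, with $g=1$ on $(0,1]$ and $g=2$ on $[-1,0]$. On these two intervals, $1-w$ equals $s_1=1/(1+2\nu t)$ and $s_2=1/(1+2\nu(1-t))$ respectively. Then $I_w=(5-s_1-4s_2)/2$ and $m_w=(3-s_1-2s_2)/2$, so for fixed $t$,
\[
\Sigma=\frac1{25}+\frac{1}{125\,\nu}\Bigl(\frac{11}{t}+\frac{14}{1-t}-45\Bigr)+O(\nu^{-2}).
\]
The bracket equals $9$ at $\popt$, where $t=1/3$. It equals $5$ at $p_d$, where $t=1/2$. So $\popt$ is not optimal for this model.

\end{document}
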